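# Exact Rates and Limit Laws for Learning Ambiguous Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observational data leave the causal model in doubt, a treatment regime can be chosen by weighing its worst-case and best-case gains over a cloud of models. Saghafian (2024) proposed Direct Augmented V-Learning (DAV-Learning) for this purpose and showed that the learned regime and its estimated gain are weakly consistent. We strengthen consistency to exact rates and limit laws. When the estimating equations are real-analytic in the policy and model parameters, the estimated optimal gain has a root-$n$ limit law. Moreover, the regret and the distance to the optimal regimes each either vanish with probability tending to one or have a nonzero limit law at a rational power of $n$. Unlike earlier limit theorems for max–min estimators, ours requires no uniqueness, convexity, curvature, or constraint qualification. The result is sharp in two ways. Every positive rational power occurs as the rate of the learned regime. And analyticity cannot be relaxed to infinite differentiability: in a smooth three-model problem that meets all the original conditions, no estimator of the optimal gain has a root-$n$ limit law under every data distribution.

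## 1. Introduction

A physician who is offered a treatment regime learned from data needs to know how far it is from the best regime, how much is lost by following it, and how reliable its estimated gain is. Consistency says that these errors eventually vanish. Quantifying them requires their rates and distributions.

We study these questions for the Ambiguous Dynamic Treatment Regimes (ADTRs) of Saghafian (2024). There, hidden confounders are the latent states of an Ambiguous Partially Observable Markov Decision Process (APOMDP; Saghafian 2018). A regime is scored by $\alpha$ times its worst gain plus $1-\alpha$ times its best gain over a cloud of models. Theorem 2 of Saghafian (2024) states that DAV-Learning consistently estimates the optimal regime and its gain when the optimum is unique and well separated. The introduction of that paper also announces asymptotic normality of both, but the theorem gives neither a rate nor a limit law.

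The difficulty is that an ADTR is a max–min problem with no convexity. The worst-case model can switch at the optimum, many regimes can tie, and the objective can be flat to high order. Our main result (Theorem 2) covers all of these cases. It gives an exact rate and a limit law for the regime and its regret, jointly with a root-$n$ limit law for the gain. Its structural hypothesis, analyticity, concerns the analyst's specification rather than the unknown distribution. It holds, for example, for softmax policies with any finite cloud. We also show that the learned regime can converge at any positive rational power of $n$ (Proposition 2), and that for merely $C^\infty$ policy classes a limit theorem for the gain is impossible for every estimator (Theorem 3).

For a single model, V-Learning was analyzed by Luckett et al. (2020). Inference on an optimal value with ties is developed by Luedtke and van der Laan (2016), Shi et al. (2022), Whitehouse et al. (2026), and Lu et al. (2026). These studies have no inner minimization over models. Park et al. (2026) obtain normality of a maximin policy value under separation conditions. General methods for nonsmooth functionals (e.g., Fang and Santos 2019) assume directional differentiability, which a max–min value can lack.

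The closest general results are those of Meitz and Shapiro (2025), who extend the convex–concave theory of Shapiro (2008). Their limit theorems for the value assume convexity in the outer variable or unique Lagrange multipliers. Their theorem for the solution assumes a unique interior optimum, finitely many active inner points, and second-order conditions. They need only finite smoothness and obtain explicit limits. We assume analyticity and remove all of these nondegeneracy conditions. Singular analytic problems were studied by Watanabe (2009) in a likelihood setting, where the noise variance is controlled by the excess risk; see also Drton (2009) for semialgebraic models. We assume no such relation between noise and risk. To the best of our knowledge, the conclusions of Theorem 2 about the regime and its regret are new even for one model.

Our proof has three steps.

1. The optimal value over a set of policies belongs to a finite set of critical levels, each certified by first derivatives at a fixed number of points. This is a Sard-type argument in the manner of Bolte et al. (2007).
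2. At those points, the infinite-dimensional sampling noise can be matched exactly by noise of comparable size from one finite-dimensional space. This uses classical finiteness properties of analytic germs, and it makes the location of the maximizers stable for almost every Gaussian noise path.
3. Only finitely many rates arise with positive probability, a conclusion akin to the finiteness of characteristic exponents in Kurdyka et al. (2000).

In closing this section, we note the scope of the results. They hold at each fixed data distribution, with no claim of uniformity, and the limit laws have no closed form in general. As in the theorem being strengthened, the cloud and the behavior policy are given.

## 2. The Framework

We write $Ph$ and $P_nh$ for the population and sample means of $h$, and $\|\cdot\|_\infty$ for the supremum norm. The data $X_1,\dots,X_n$ are i.i.d. with law $P$. Each $X$ consists of a trajectory of observations and actions $(O_t,A_t)_{t\le T}$ and an independent initial belief $\Pi_1\sim F$. The latent state space and the action space are finite.

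Each model $m$ in the cloud $\mathscr M$ turns $X$ into beliefs $\Pi^m_1=\Pi_1,\Pi^m_2,\dots,\Pi^m_{T+1}$. Here $\Pi^m_{t+1}$ is the Bayes update of $\Pi^m_t$ given $(A_t,O_t)$, and the belief is left unchanged after an observation that $m$ deems impossible. The immediate gain is $G^m_t\triangleq\sum_s\Pi^m_t(s)g(s,A_t)$ for a known function $g$.

Let $\Upsilon$ be the policy class, $\mu^b$ the behavior policy, $\beta$ the discount factor, and $\mathbf b$ a vector of basis functions. We identify policies and models with their parameters. For $z=(\mu,m)\in Z\triangleq\Upsilon\times\mathscr M$, put $\omega_t\triangleq\mu(A_t|\Pi^m_t)/\mu^b(A_t|\Pi^m_t)$ and $f_z\triangleq(\mathbf C_z,\mathbf r_z)$, where

$$
\mathbf C_z\triangleq\sum_{t=1}^T\omega_t\,\mathbf b(\Pi^m_t)\{\mathbf b(\Pi^m_t)-\beta\mathbf b(\Pi^m_{t+1})\}',\qquad
\mathbf r_z\triangleq\sum_{t=1}^T\omega_tG^m_t\,\mathbf b(\Pi^m_t).
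$$

DAV-Learning fits the value function $\mathbf b'\psi$ by minimizing $\varphi'\Omega\varphi+\theta_n|\psi|^2$. Here $\varphi=P_n(\mathbf r_z-\mathbf C_z\psi)$, the matrix $\Omega$ is symmetric positive definite, and $\theta_n\ge0$. Let $\bar{\mathbf b}\triangleq\int\mathbf b\,dF$ and

$$
\Lambda(\mathbf C,\mathbf r,\theta)\triangleq\bar{\mathbf b}'(\mathbf C'\Omega\mathbf C+\theta I)^{-1}\mathbf C'\Omega\,\mathbf r .
$$

The estimated gain and its population counterpart are

$$
\hat\Gamma_n(z)\triangleq\Lambda(P_nf_z,\theta_n),\qquad
\Gamma(z)\triangleq\bar{\mathbf b}'\psi_z,\qquad \psi_z\triangleq(P\mathbf C_z)^{-1}P\mathbf r_z .
$$

When the linear value model is correct, as Saghafian (2024) assumes, $\Gamma(\mu,m)$ is the infinite-horizon gain of $\mu$ with beliefs formed under $m$. Our proofs do not use this interpretation. Restricting $\psi$ to a set that contains a fixed neighborhood of all the $\psi_z$ changes nothing, with probability tending to one.

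Fix a pessimism level $\alpha\in[0,1]$. For bounded $h:Z\to\mathbb R$, define

$$
\mathrm{MEU}_\alpha[h](\mu)\triangleq\alpha\inf_m h(\mu,m)+(1-\alpha)\sup_m h(\mu,m),\qquad
\Phi(h)\triangleq\sup_{\mu\in\Upsilon}\mathrm{MEU}_\alpha[h](\mu).
$$

The optimal gain is $\Gamma^*\triangleq\Phi(\Gamma)$, and its estimate is $\hat\Gamma^*_n\triangleq\Phi(\hat\Gamma_n)$. The corresponding sets of maximizing policies are $\Upsilon^*$ and $\hat\Upsilon_n$. The regret of $\mu$ is $\mathrm{Reg}(\mu)\triangleq\Gamma^*-\mathrm{MEU}_\alpha[\Gamma](\mu)$.

**Definition 1 (Exact Exponent).** Random variables $Y_n\ge0$ have exact exponent $\gamma\in[0,\infty)$ if $n^\gamma Y_n$ converges in distribution to a finite random variable that is positive with positive probability. They have exact exponent $\infty$ if $\Pr(Y_n=0)\to1$.

**Definition 2 (Subanalyticity).** A set is (globally) subanalytic if it can be described by finitely many equations, inequalities, logical connectives, and quantifiers over real variables, using polynomials and restrictions of real-analytic functions to compact boxes. A function or a family of sets is subanalytic if its graph is.

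Finite sets, polytopes, and all semialgebraic sets are subanalytic. So are Kullback–Leibler balls whose probabilities are bounded away from zero.

## 3. Performance Analyses: Theoretical Results

Saghafian (2024) assumes positivity of $\mu^b$ and five conditions: (C1) a unique interior solution $\psi_z$ in a compact set; (C2) a finite bracketing integral for $\Upsilon$ and a stationary, mixing belief–action process; (C3) uniform positive definiteness of the expected summands of $\mathbf C_z$; (C4) a unique, well-separated, interior optimal policy; and (C5) attainment of the worst and best models. We use the following conditions, always with $\theta_n=o_p(n^{-1/2})$.

- **(D1)** The functions $f_z(X)$ are uniformly bounded, and $\sup_z\|(P\mathbf C_z)^{-1}\|<\infty$.
- **(D2)** The coordinates of $\{f_z:z\in Z\}$ form a $P$-Donsker class.
- **(D3)** The sets $\Upsilon$ and $\mathscr M$ are compact and subanalytic, with $Z\subset\mathbb R^k$. Also, $\theta_n=\theta_0n^{-\nu}$ with $\theta_0\ge0$ and rational $\nu>1/2$, and one of the following holds.
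  - **(D3a)** The maps $z\mapsto f_z(X)$ extend to uniformly bounded holomorphic maps on a fixed neighborhood of $Z$ in $\mathbb C^k$, real at real points and measurable in $X$.
  - **(D3b)** $X$ takes finitely many values, and each map $z\mapsto f_z(X)$ is continuous and subanalytic.

With a bounded basis, (D1) follows from positivity and (C3). Condition (D2) follows from (D3), and for a finite cloud it also follows from (C2).

Condition (D3a) holds for softmax policies with bounded features and a finite cloud, whatever the bounded basis, the law $F$, and the observation space. With finitely many observations, it also holds for a continuum of strictly positive models if both policies are softmax and their features and the basis are polynomial. Condition (D3b) admits piecewise linear bases with such a continuum of models when $F$ has finite support.

We first record a routine result, which already turns consistency of the gain into a rate without (C4) or (C5). Proofs are in Appendix A.

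**Theorem 1 (Asymptotic Behavior: All Policies and Models).** *Suppose (D1) and (D2) hold, and let $\xi_z\triangleq\bar{\mathbf b}'(P\mathbf C_z)^{-1}(\mathbf r_z-\mathbf C_z\psi_z)$.*

*(i) Uniformly in $z$, $\sqrt n(\hat\Gamma_n-\Gamma)(z)=\sqrt nP_n\xi_z+o_p(1)$. This process converges in $\ell^\infty(Z)$ to a tight centered Gaussian process.*

*(ii) Uniformly in $\alpha$, both $|\hat\Gamma^*_n-\Gamma^*|$ and the regret of any $\hat\mu_n\in\hat\Upsilon_n$ are $O_p(n^{-1/2})$.*

We next state the main result. It describes the whole set of maximizers, because an arbitrary tie-breaking rule could oscillate with $n$. Its proof rests on Lemmas B.1–B.5 in Appendix B.

**Theorem 2 (Exact Asymptotics: Optimal Policy, Regret, and Value).** *Suppose (D1) and (D3) hold. For every $\alpha\in[0,1]$, the following statements hold, and the convergences are joint.*

*(i) $\sqrt n(\hat\Gamma^*_n-\Gamma^*)$ converges in distribution.*

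*(ii) For every continuous subanalytic $L:\Upsilon\to[0,\infty)$, the sequence $\max_{\hat\Upsilon_n}L$ has an exact exponent $\gamma\in\mathbb Q_{\ge0}\cup\{\infty\}$. For $L=\mathrm{dist}(\cdot,\Upsilon^*)$ we have $\gamma>0$, and for $L=\mathrm{Reg}$ we have $\gamma\ge1/2$.*

*(iii) $\hat\Upsilon_n$ converges in distribution, in the Hausdorff metric, to a random compact subset of $\Upsilon^*$.*

*(iv) Suppose $\Upsilon^*=\{\mu^*\}$ and the exponent $\gamma$ for $L=|\cdot-\mu^*|$ is finite. Then $n^\gamma(\hat\Upsilon_n-\mu^*)$ converges in distribution to a random compact set that differs from $\{0\}$ with positive probability. In particular, if the maximizer $\hat\mu_n$ is unique with probability tending to one, then $n^\gamma(\hat\mu_n-\mu^*)$ has a nonzero limit law.*

Taking $\mathscr M=\{m\}$ gives the corresponding results for each model separately. Thus, under (D3), all four parts of the original theorem are strengthened.

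**Remark 1 (Confidence Regions).** Part (ii) supplies the limit law required for subsampling with an unknown rate (Bertail et al. 1999). In the setting of (iv), split the sample into blocks of size $j$. For each block, record the largest distance from its maximizers to a full-sample maximizer $\hat\mu_n$. Let $\hat q(j)$ be the empirical $p$-quantile of these distances.

Suppose the limiting distribution function in (ii) is continuous and strictly increasing at its $p$-quantile $q>0$. If $j\to\infty$ and $j/n\to0$, then $j^\gamma|\hat\mu_n-\mu^*|=o_p(1)$, so independence of the blocks gives $j^\gamma\hat q(j)\to q$ in probability. Hence

$$
\hat q(\lfloor n^{2/3}\rfloor)^2\big/\hat q(\lfloor n^{1/3}\rfloor)=qn^{-\gamma}(1+o_p(1)).
$$

The ball of this radius around $\hat\mu_n$ covers $\mu^*$ with asymptotic probability at least $p$, and it is computed without knowing $\gamma$.

## 4. Extension: The Optimal Gain Under Nonsmooth Specifications

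Threshold policies with a continuously distributed initial belief fall outside (D3). The limit law for the gain survives in such cases.

An *o-minimal structure* is a collection of subsets of Euclidean spaces, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A bounded definable function of one variable has one-sided limits (van den Dries and Miller 1996). Bolte et al. (2015) used this property to prove convergence of the values of stochastic games, and we use it similarly.

**Proposition 1 (Limit Law for the Gain).** *Suppose (D1) holds.*

*(i) If (D2) holds and $\Upsilon$, $\mathscr M$, $\Gamma$, and $\varrho(z,z')\triangleq\|\xi_z-\xi_{z'}\|_{L^2(P)}$ are definable in one o-minimal structure, then $\sqrt n(\hat\Gamma^*_n-\Gamma^*)$ converges in distribution.*

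*(ii) Suppose the observation space is finite, $F$ is uniform on the simplex, and $\Upsilon$, $\mathscr M$, $\mathbf b$, $\mu^b$, and the maps $(\mu,\pi)\mapsto\mu(a|\pi)$ are subanalytic. Then the hypotheses of (i) hold for every law of the trajectories. The policies need not be continuous.*

## 5. Performance Analyses: Sharpness

Both examples use the following APOMDP.

**Models.** States and observations lie in $\{-1,1\}$, and actions are $a\in\{-1,1\}^4$. Let $\beta=1/2$ and $g(s,a)=s+a_4$. Under model $m\in\{1,2,3\}$, the next state $s'$ is uniform and the observation is $\sigma_m(a)s'$, where $\sigma_1=1$, $\sigma_2=-1$, and $\sigma_3=a_1a_3$. Identifying a belief with its mean $B$, the Bayes update is $B^m_{t+1}=\sigma_m(A_t)O_t$. Let $F$ be uniform on $\{-1,1\}$, and take $\mathbf b=(1,B)'$ and $\theta_n=0$.

**Data.** Under $P_\vartheta$, $\vartheta\in[0,1]$, the pairs $(A_t,O_t)$ are i.i.d., $A_t$ is uniform, and

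$$
\mathbb E[O_t\mid A_t=a]=(\vartheta a_1-a_2)/4+a_3/2 .
$$

As in the synthetic experiments of Saghafian (2024), the models in the cloud are misspecified.

**Policies.** For $x,y\in[-1,1]$, let $\mu_{x,y}(a)\triangleq(1+a_1)(1+xa_2)(1+ya_4)/16$.

Under $P_\vartheta$, each $B^m_t$ is uniform and independent of $(A_t,O_t)$. Under $\mu_{x,y}$, the mean of the next belief is $e_1=(\vartheta-x)/4$, $e_2=-e_1$, or $e_3=1/2$, according to the model. Therefore

$$
P\mathbf C_z=T\begin{pmatrix}1/2&-e_m/2\\0&1\end{pmatrix},\qquad
P\mathbf r_z=T\begin{pmatrix}y\\1\end{pmatrix},\qquad
\Gamma(\mu_{x,y},m)=2y+e_m. \tag{1}
$$

The value function is exactly $2y+e_m+B$, so the linear model is correct and (C1) holds. The policies are Lipschitz in $(x,y)$ and the belief–action process is stationary and 1-dependent, which gives (C2). Since $|e_m|\le1/2$, (C3) holds with constant $3/8$. Positivity and (C5) are immediate.

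**Proposition 2 (Every Rational Rate Occurs).** *Let $\gamma>0$ be rational and $p\triangleq1+1/(2\gamma)$. Take $\mathscr M=\{3\}$, and let $\Upsilon$ be the curve $y=-|x|^p$, $|x|\le1$. Then (C1)–(C5), (D1), and (D3) hold. For any maximizer,*

$$
n^\gamma\hat x_n\xrightarrow{d}\operatorname{sgn}(N)\{|N|/(2p)\}^{2\gamma},
$$

*where $N$ is a nondegenerate centered normal variable. The regret has exact exponent $\gamma+1/2$.*

Thus (C1)–(C5) imply neither a root-$n$ rate nor normality for the learned regime. The next result shows that they do not yield a limit law for the gain, however it is estimated.

**Theorem 3 (Smoothness Does Not Suffice).** *Let $\alpha\in(0,1]$ and $\mathscr M=\{1,2,3\}$. There are $C^\infty$ functions $x,y$ on $[0,1]$ such that $\Upsilon=\{\mu_{x(s),y(s)}:s\in[0,1]\}$ has the following properties.*

*(i) Conditions (C1)–(C5) hold under $P_\vartheta$ for every $\vartheta\in(0,1)$.*

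*(ii) For every sequence of estimators $V_n$, there are uncountably many $\vartheta\in(0,1)$ at which $\sqrt n\{V_n-\Gamma^*(\vartheta)\}$ does not converge in distribution.*

The exceptional parameters that we construct form a Lebesgue null set. The obstruction comes from ambiguity aversion. At $\alpha=0$, the functional $\Phi$ is a supremum, so Theorem 1 and the directional delta method always give a limit law (Cárcamo et al. 2020).

## 6. Conclusion

For analytic specifications, the regime, regret, and gain produced by DAV-Learning have limit laws however degenerate the max–min problem is. For infinitely differentiable specifications, no such general theorem is possible. The proof of Theorem 2 uses little about V-Learning beyond the fact that its criterion is an analytic function of sample means. Natural next steps are to compute the exponent from the primitives and to allow the cloud and the behavior policy to be estimated from the same data.

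## Appendix A: Proofs

**Proof of Theorem 1.** By (D2), $\sup_z|P_nf_z-Pf_z|=O_p(n^{-1/2})$. By (D1), the inverses $(P_n\mathbf C_z)^{-1}$ therefore converge uniformly to $(P\mathbf C_z)^{-1}$, and the penalty changes $\hat\Gamma_n$ by $O_p(\theta_n)$. Part (i) follows from (D2) and the identity

$$
(P_n\mathbf C_z)^{-1}P_n\mathbf r_z-\psi_z=(P_n\mathbf C_z)^{-1}(P_n-P)(\mathbf r_z-\mathbf C_z\psi_z).
$$

The map $\mathrm{MEU}_\alpha$ is 1-Lipschitz in the supremum norm. Hence the two errors in (ii) are at most $\|\hat\Gamma_n-\Gamma\|_\infty$ and $2\|\hat\Gamma_n-\Gamma\|_\infty$. ∎

**Proof of Theorem 2.** We use the notation of Appendix B. By Skorokhod's representation theorem, we may assume that $W_n\to\mathbb G$ almost surely in $E$. Fix a realization $W$ of $\mathbb G$ outside the countably many null sets invoked below. We prove convergence along this realization, which gives joint convergence in distribution.

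(i) The function $\varepsilon\mapsto\{v(\varepsilon,W;\Upsilon)-\Gamma^*\}/\varepsilon$ is subanalytic, and it is bounded near zero by (2). It therefore has a limit as $\varepsilon\downarrow0$. By (2) again, replacing $W$ by $W_n$ at $\varepsilon=\varepsilon_n$ changes it by $O(\|W_n-W\|)$.

(ii) For each rational $\kappa\ge0$, apply Lemma B.4(a) to $K_u=\{L\ge u\}$ and $u(\varepsilon,c)=c\varepsilon^\kappa$. For almost every $c>0$, the statements $s_{W_n}(\varepsilon_n)\ge c\varepsilon_n^\kappa$ and $s_W(\varepsilon_n)\ge c\varepsilon_n^\kappa$ are equivalent for large $n$. Hence

$$
\varepsilon_n^{-\kappa}s_{W_n}(\varepsilon_n)\longrightarrow\lim_{\varepsilon\downarrow0}\varepsilon^{-\kappa}s_W(\varepsilon)\quad\text{in }[0,\infty].
$$

If $R(\mathbb G)=\infty$ almost surely, Lemma B.4(b) gives exact exponent $\infty$. Otherwise, Lemma B.5 provides a smallest finite value $\kappa$ that $R(\mathbb G)$ takes with positive probability. For this $\kappa$, the displayed limit is almost surely finite, and it is positive on $\{R(\mathbb G)=\kappa\}$. Thus $\gamma=\kappa/2$.

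The regret and the distance to $\Upsilon^*$ are continuous and subanalytic. For the regret, (2) gives $s_W(\varepsilon)=O(\varepsilon)$, so $\kappa\ge1$. For the distance, compactness then gives $s_W(\varepsilon)\to0$, so $\kappa>0$.

(iii) and (iv) Take $(\kappa,\mu_0)=(0,0)$ for (iii) and $(\kappa,\mu_0)=(2\gamma,\mu^*)$ for (iv). The compact sets $M_n\triangleq\varepsilon_n^{-\kappa}(\hat\Upsilon_n-\mu_0)$ are bounded in $n$, by compactness of $\Upsilon$ or by (ii).

For each rational vector $q$, apply Lemma B.4(a) to the intersection of $\Upsilon$ with the closed ball of center $\mu_0+\varepsilon^\kappa q$ and radius $c\varepsilon^\kappa$. It follows that, for almost every $c>0$, the closed ball $\bar B(q,c)$ either meets $M_n$ for all large $n$ or misses it for all large $n$.

Suppose $M_n$ had two different subsequential Hausdorff limits. One of these balls would then contain a point of one limit in its interior and be disjoint from the other limit, a contradiction. Since the nonempty compact subsets of a closed ball form a compact space, $M_n$ converges. The stated properties of the limits follow from (ii). ∎

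**Proof of Proposition 1.** (i) The maps $q_\varepsilon(h)\triangleq\{\Phi(\Gamma+\varepsilon h)-\Phi(\Gamma)\}/\varepsilon$ are 1-Lipschitz. If $h$ is bounded and definable, then so is $\varepsilon\mapsto q_\varepsilon(h)$, which therefore converges as $\varepsilon\downarrow0$.

The Gaussian limit in Theorem 1 is tight. Hence $(Z,\varrho)$ is totally bounded and almost every path is uniformly $\varrho$-continuous. Covering $Z$ by finitely many small $\varrho$-balls shows that such a path $h$ is a uniform limit of definable step functions. Consequently, $q_{\varepsilon_n}(h_n)$ converges, to a limit depending only on $h$, whenever $\varepsilon_n\downarrow0$ and $h_n\to h$ uniformly. Apply the extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1) with $\varepsilon_n=n^{-1/2}$.

(ii) For each of the finitely many trajectories, $f_z(X)$ is a bounded subanalytic function of $(z,\Pi_1)$. Definable families in an o-minimal structure are VC classes (Laskowski 1992). The coordinates of $f_z$ thus form bounded, jointly Borel VC-subgraph classes, and (D2) follows.

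Parametric integrals of bounded subanalytic functions over a simplex are sums of products of subanalytic functions and their logarithms (Cluckers and Miller 2011, Theorem 1.3). Thus $Pf_z$ and $Pf_zf_{z'}'$ are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. Both $\Gamma$ and $\varrho^2$ are rational functions of these moments. ∎

**Proof of Proposition 2.** By (1), $\Gamma=1/2-2|x|^p$ on $\Upsilon$, so (C4) holds at $x=0$, an interior point of the curve. The curve is semialgebraic and $f_z$ is polynomial in $(x,y)$, so (D3a) holds. By the finite-dimensional delta method, the expansion in Theorem 1(i) holds in $C^2([-1,1]^2)$. Direct calculation gives

$$
\partial_x\xi\big|_{x=y=0}=\frac1T\sum_t(1+A_{t,1})A_{t,2}\Big(A_{t,4}+\frac{B_{t+1}}2-\frac14\Big)\Big(2+\frac{B_t}2\Big).
$$

This variable has mean zero and is nonzero whenever exactly one $A_{t,1}$ equals $1$. Its variance is therefore positive. Consequently, uniformly in $x$,

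$$
\hat\Gamma_n(x,-|x|^p)-\hat\Gamma_n(0,0)=-2|x|^p+n^{-1/2}\{N_nx+O_p(1)(x^2+|x|^p)\},
$$

where $N_n\xrightarrow{d}N$. The left side is nonnegative at a maximizer, so $\hat x_n=O_p(n^{-\gamma})$.

Set $x=n^{-\gamma}h$ and multiply by $n^{\gamma p}=n^{\gamma+1/2}$. The result converges in distribution, locally uniformly in $h$, to $Nh-2|h|^p$. The unique maximizer of this function is the stated limit, so the argmax theorem applies. Finally, the regret equals $2|\hat x_n|^p$. ∎

**Proof of Theorem 3.** Step 3 uses Osgood's classical category argument; see Pfanzagl (2003) for related ideas in estimation. Step 4 follows van der Vaart (1991) and Hirano and Porter (2012), whose impossibility results presuppose regularity or unbiasedness of the estimator.

*Step 1: A function with kinks at infinitely many scales.* Put $d_j\triangleq16^{-j^2}$ and start from $[0,1]$. At stage $j\ge1$, replace each remaining interval, of length $d_{j-1}$, by $2j+1$ equally spaced closed subintervals of length $d_j$. The first and last share endpoints with their parent. This leaves $2j$ gaps in each parent, of a common length $l_j\le d_{j-1}$. The limit set $\Theta$ is compact, perfect, and Lebesgue null.

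Let $w$ be the 1-Lipschitz function with $w(0)=0$, slope $-1$ on the $j$ left gaps of each parent, and slope $+1$ on the $j$ right gaps.

Suppose $\vartheta\in\Theta$ lies in the middle subinterval at infinitely many stages $j$. At such a stage, $w'=\operatorname{sgn}(\cdot-\vartheta)$ on the parent interval, except on a set of measure at most $(2j+1)d_j=o(d_{j-1})$. Moreover, every point of the parent is within $d_{j-1}/j$ of $\Theta$. Put $n_j\triangleq16d_{j-1}^{-2}$. Along these stages, for each $h\in[-1,1]$, there are thus $\vartheta_j\in\Theta$ with

$$
\sqrt{n_j}(\vartheta_j-\vartheta)\to h,\qquad\sqrt{n_j}\{w(\vartheta_j)-w(\vartheta)\}\to|h|. \tag{A.1}
$$

*Step 2: A smooth policy class.* Build a second Cantor set in $[0,1]$ by cutting each remaining interval at stage $j$ into $4j+1$ equal parts and deleting the interiors of the even-numbered parts. Its gaps correspond, in order, to those of $\Theta$. At stage $j$ they have length $\tau_j=\prod_{i\le j}(4i+1)^{-1}$.

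Fix a $C^\infty$ function that is positive on $(0,1)$ and zero elsewhere. On each stage-$j$ gap of the second set, place a rescaled copy with integral $l_j$. Its $i$th derivative is $O(l_j\tau_j^{-i-1})$. This is summable in $j$ for every $i$, because $\tau_j^{-1}=e^{O(j\log j)}$. Hence the sum of the copies is $C^\infty$, with any choice of signs.

Let $x(s)$ be the integral over $[0,s]$ of the sum with all signs positive. Since $\Theta$ is null, $x$ is an increasing homeomorphism of $[0,1]$ that maps corresponding gaps onto each other. The function $w\circ x$ is the integral of a signed sum, so $y\triangleq\alpha(w\circ x)/16$ is also $C^\infty$. By (1),

$$
\mathrm{MEU}_\alpha[\Gamma]=\frac\alpha8\{w(x)-2|x-\vartheta|\}+\frac{1-\alpha}2 .
$$

Since $w$ is 1-Lipschitz, $x=\vartheta$ is the unique and well-separated maximizer. This proves (i), and it gives $\Gamma^*(\vartheta)=\alpha w(\vartheta)/8+(1-\alpha)/2$.

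*Step 3: Convergence forces regularity.* Let $Q_{n,\vartheta}$ be the law of $\sqrt n\{V_n-\Gamma^*(\vartheta)\}$ under $P_\vartheta$. It is continuous in $\vartheta$ for the Prokhorov metric $d_{\rm P}$. The sets

$$
F_{N,i}\triangleq\{\vartheta\in\Theta:\ d_{\rm P}(Q_{n,\vartheta},Q_{n',\vartheta})\le1/i\ \text{ for all }n,n'\ge N\}
$$

are therefore closed, and their boundaries in $\Theta$ are nowhere dense. The points lying in a middle subinterval infinitely often form a dense $G_\delta$ subset of $\Theta$. Removing all the boundaries leaves a dense $G_\delta$ subset $\Theta_0$ of $\Theta$. By Baire's theorem it is uncountable, and it lies in $(0,1)$.

Suppose $Q_{n,\vartheta}\to Q$ for some $\vartheta\in\Theta_0$. For each $i$, the point $\vartheta$ lies in some $F_{N,i}$, and hence in its relative interior. If $\vartheta_n\to\vartheta$ in $\Theta$, comparison with $Q_{N,\vartheta_n}$ and $Q_{N,\vartheta}$ gives $\limsup_n d_{\rm P}(Q_{n,\vartheta_n},Q)\le2/i$. Thus $Q_{n,\vartheta_n}\to Q$.

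*Step 4: Regularity is impossible.* The family $P_\vartheta$ is smooth with fixed finite support on $(0,1)$, so it is locally asymptotically normal. Along a subsequence of $(n_j)$, the normalized error and the normalized score converge jointly under $P_\vartheta$ to some $(Y,\Delta)$, with $\Delta\sim N(0,\mathcal I)$. Le Cam's third lemma, (A.1), and Step 3 give

$$
\mathbb E\exp\{\mathrm iuY+h\Delta-h^2\mathcal I/2\}=\hat Q(u)\,e^{\mathrm iu\alpha|h|/8},\qquad|h|\le1,
$$

where $\hat Q$ is the characteristic function of $Q$. Choose $u\ne0$ with $\hat Q(u)\ne0$. The left side is differentiable at $h=0$ and the right side is not. This contradiction proves (ii). ∎

## Appendix B: Supplementary Results and Proofs

**Cited facts.** Facts (F1)–(F3) are in van den Dries and Miller (1996, Section 4); for (F3), see also Miller (1994, Proposition 5.2). Fact (F4) is in Hörmander (1990, Section 6.3).

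- **(F1)** A subanalytic subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in any subanalytic family. A subanalytic family of nonempty sets has a subanalytic selection.
- **(F2)** Finitely many subanalytic sets and functions admit a finite cylindrical decomposition into $C^1$ cells, compatible with the sets, on which the functions are $C^1$. Over each cell in the preceding coordinates, the cells are graphs of $C^1$ functions or bands between consecutive graphs. Cells and their fibers over initial coordinates are $C^1$ submanifolds.
- **(F3)** If $h(y,\varepsilon)$ is subanalytic, there is a finite set $\mathcal R\subset\mathbb Q$ with the following property. For each $y$, either $h(y,\varepsilon)=0$ for all small $\varepsilon>0$, or $h(y,\varepsilon)\sim c\varepsilon^\kappa$ as $\varepsilon\downarrow0$ for some $c\ne0$ and $\kappa\in\mathcal R$.
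- **(F4)** Let $\mathcal O$ be the ring of holomorphic germs at a point. Every submodule of $\mathcal O^p$ is finitely generated. It is also closed under uniform limits on a fixed neighborhood of the point (Cartan's closure theorem).

We need two consequences of (F2).

- **(F5a)** If $h(y,\varepsilon)$ is subanalytic on $\mathbb R^p\times(0,1)$, then for almost every $y$ there is $\eta>0$ such that $h$ is continuous on $\bar B(y,\eta)\times(0,\eta)$.
- **(F5b)** If $h(y,\varepsilon,u)$ is subanalytic on $\mathbb R^p\times(0,1)^2$, then for almost every $y$ there is $\eta>0$ with the following property. For each $\varepsilon<\eta$ and all sufficiently small $u>0$, the function $h(\cdot,\varepsilon,u)$ is continuous on $\bar B(y,\eta)$.

Indeed, almost every $y$ lies in an open cell of the base. For (F5a), take the band immediately above $\varepsilon=0$ and a closed ball inside the base cell. For (F5b), also take the band immediately above $u=0$ over that band.

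**Notation.** Assume (D1) and (D3). Under (D3a), take the complex neighborhood $\mathcal N$ to be bounded and open. Let $\mathcal H$ be the real Hilbert space of square-integrable holomorphic maps on $\mathcal N$ that are real at real points. It is separable, and its norm controls all derivatives on compact subsets. Under (D3b), let $\mathcal H$ be the span of the finitely many maps $z\mapsto f_z(X)$, with a Euclidean norm.

The central limit theorem in $\mathcal H$ gives

$$
W_n\triangleq\sqrt n(P_n-P)f\xrightarrow{d}\mathbb G .
$$

Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors spanning the positive eigenspaces of the covariance operator. Let $E$ be their closed span and $E_J$ the span of the first $J$. Then $W_n,\mathbb G\in E$ almost surely. The component of $\mathbb G$ in $E_J$ has a density and is independent of the remaining component.

Below, all perturbations $W,W'$ belong to $E$. "Almost every" refers to the law of $\mathbb G$ for $W$ and to Lebesgue measure for other variables. Put $\varepsilon_n\triangleq n^{-1/2}$ and

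$$
\Gamma_{\varepsilon,W}(z)\triangleq\Lambda\big(Pf_z+\varepsilon W(z),\,\theta_0\varepsilon^{2\nu}\big),
$$

so that $\hat\Gamma_n=\Gamma_{\varepsilon_n,W_n}$. For $W,W'$ in a bounded set and all small $\varepsilon$, these functions are defined and continuous on $Z$, and

$$
\|\Gamma_{\varepsilon,W}-\Gamma\|_\infty\le C\varepsilon,\qquad
\|\Gamma_{\varepsilon,W}-\Gamma_{\varepsilon,W'}\|_\infty\le C\varepsilon\|W-W'\|. \tag{2}
$$

For each fixed $W$ and $J$, the map $(\varepsilon,\phi,z)\mapsto\Gamma_{\varepsilon,W+\phi}(z)$, with $\phi\in E_J$, is subanalytic.

For a nonempty compact $K\subset\Upsilon$, let $v(\varepsilon,W;K)\triangleq\max_K\mathrm{MEU}_\alpha[\Gamma_{\varepsilon,W}]$. Let $\Upsilon(\varepsilon,W)$ be the set of maximizers over $\Upsilon$. Given $L$ as in Theorem 2, put

$$
s_W(\varepsilon)\triangleq\max_{\Upsilon(\varepsilon,W)}L .
$$

Both $\Upsilon(\varepsilon,W)$ and $s_W(\varepsilon)$ are upper semicontinuous in $W$, and hence Borel. By (F3), $s_W$ either vanishes near zero or is asymptotic to a positive multiple of $\varepsilon^{R(W)}$ with $R(W)\in\mathbb Q_{\ge0}$. In the first case we set $R(W)=\infty$.

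A *target* is a subanalytic family $(K_u)$ of compact, possibly empty, subsets of $\Upsilon$, together with a subanalytic map $u(\varepsilon,c)$ on $(0,1)\times\mathbb R$.

For $\mathbf z=(z_1,\dots,z_\ell)$ with $\ell\triangleq2k+4$, write $j_{\mathbf z}W\triangleq(W(z_i),\nabla W(z_i))_{i\le\ell}$.

**Lemma B.1 (Finite-Dimensional Interpolation).** *Under (D3a), there are $J$ and $C_0\ge1$ such that every $W\in E$ admits a continuous map $a_W:Z^\ell\to E_J$ with*

$$
j_{\mathbf z}\big(a_W(\mathbf z)\big)=j_{\mathbf z}W,\qquad\|a_W(\mathbf z)\|\le C_0\|W\|\qquad\text{for all }\mathbf z\in Z^\ell .
$$

*Proof.* Fix $\mathbf z_0\in Z^\ell$. By (F4), the module generated by the germs at $\mathbf z_0$ of the maps $\mathbf z\mapsto j_{\mathbf z}\phi_i$ is generated by those with $i\le J_0$, for some $J_0$. By the closure statement in (F4), it contains the germ of $j_{\mathbf z}W$ for every $W\in E$.

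For large integers $N$, let $D_N$ be the set of $W\in E$ such that

$$
j_{\mathbf z}W=\sum_{i\le J_0}c_i(\mathbf z)\,j_{\mathbf z}\phi_i
$$

on the open polydisc of radius $1/N$ about $\mathbf z_0$, for some holomorphic $c_i$ bounded by $N$. These sets cover $E$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about zero.

By scaling, every $W\in E$ has such a representation on one fixed polydisc, with coefficients $O(\|W\|)$. At real points, the coefficients may be replaced by their real parts. Now cover $Z^\ell$ by finitely many such polydiscs, take the largest $J_0$, and combine the representations with a continuous partition of unity. ∎

We next define critical levels under (D3a). Fix $C^1$ cell decompositions of $\Upsilon$, of $\mathscr M$, and of $\{(u,\mu):\mu\in K_u\}$, with $u$ listed first. For $K=\Upsilon$ or $K=K_u$, let $T_\mu K$ be the tangent space of the cell, or cell fiber, containing $\mu$. Define $T_m\mathscr M$ likewise. For $x=(\mu,\bar m)$, put

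$$
U(x,m)\triangleq\alpha\Gamma_{\varepsilon,W}(\mu,m)+(1-\alpha)\Gamma_{\varepsilon,W}(\mu,\bar m),
$$

so that $v(\varepsilon,W;K)=\max_{x\in K\times\mathscr M}\min_mU(x,m)$.

Call $\zeta$ a *critical level* on $K$ if there are $x\in K\times\mathscr M$, models $m_0,\dots,m_k$, and probability weights $\lambda_0,\dots,\lambda_k$ such that $U$ is defined at each $(x,m_i)$ and

$$
U(x,m_i)=\zeta,\qquad\nabla_mU(x,m_i)\perp T_{m_i}\mathscr M,\qquad
\sum_i\lambda_i\nabla_xU(x,m_i)\perp T_\mu K\times T_{\bar m}\mathscr M. \tag{3}
$$

Let $\mathcal D(\varepsilon,u,W)$ be the set of differences between a critical level on $\Upsilon$ and one on $K_u$. Conditions (3) involve $W$ only through its values and first derivatives at $k+2$ points of $Z$. Each $\delta\in\mathcal D(\varepsilon,u,W)$ is therefore *certified at* a tuple $\mathbf z\in Z^\ell$, which lists these points for the two levels. The same $\delta$ is certified at $\mathbf z$ for any $W'$ with $j_{\mathbf z}W'=j_{\mathbf z}W$.

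**Lemma B.2 (Critical Levels).** *Under (D3a), there are finitely many critical levels on $K$. If $K\ne\emptyset$ and $\Gamma_{\varepsilon,W}$ is defined on $Z$, then $v(\varepsilon,W;K)$ is one of them.*

*Proof.* The critical levels form a subanalytic set. If it were infinite, (F1) and (F2) would give an interval on which solutions $x(\zeta),m_i(\zeta),\lambda_i(\zeta)$ of (3) are $C^1$ and stay in fixed cells. Differentiate $U(x(\zeta),m_i(\zeta))=\zeta$, multiply by $\lambda_i(\zeta)$, and sum over $i$. The orthogonality conditions give $0=1$, a contradiction.

Now let $x$ be optimal, and let $I$ be the compact set of minimizers of $U(x,\cdot)$. Each $m\in I$ satisfies the first two conditions of (3) with $\zeta=v(\varepsilon,W;K)$. Project the vectors $\nabla_xU(x,m)$, $m\in I$, onto $T_\mu K\times T_{\bar m}\mathscr M$.

If their convex hull omitted zero, some tangent vector would have positive inner product with all of them. By Danskin's formula, $\min_mU(\cdot,m)$ would then increase along a curve in $K\times\mathscr M$ with this velocity, contradicting optimality. Hence zero lies in the convex hull, and Carathéodory's theorem gives the last condition with $k+1$ points. ∎

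**Lemma B.3 (A Gap Around Zero).** *Assume (D3a).*

*(a) For any target and almost every $(W,c)$, there is $\eta>0$ with the following property. For each $\varepsilon<\eta$, the nonzero elements of*

$$
\bigcup\big\{\mathcal D(\varepsilon,u(\varepsilon,c'),W'):\ |c'-c|\le\eta,\ \|W'-W\|\le\eta\big\}
$$

*are bounded away from zero. The bound may depend on $\varepsilon$.*

*(b) Let $K_u=\{L\ge u\}$. For almost every $W$, there is $\eta>0$ such that the same conclusion holds for $\bigcup_{\|W'-W\|\le\eta}\mathcal D(\varepsilon,u,W')$, for each $\varepsilon<\eta$ and each sufficiently small $u>0$.*

*Proof.* (a) Take $J$ from Lemma B.1 and fix $W_0\in E$. For $\phi\in E_J$, put

$$
h(\phi,c,\varepsilon)\triangleq\min\Big(\{1\}\cup\big\{|\delta|:0\ne\delta\in\mathcal D(\varepsilon,u(\varepsilon,c),W_0+\phi)\big\}\Big).
$$

This function is subanalytic, and it is positive by Lemma B.2. By (F5a), almost every $(\phi,c)$ has a compact neighborhood on which $h(\cdot,\cdot,\varepsilon)$ is continuous for all small $\varepsilon$. For each such $\varepsilon$, it has a positive minimum there. This is the required property at $W=W_0+\phi$, restricted to $W'\in W+E_J$.

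To remove the restriction, let $W'\in E$, and let $\delta$ be certified at $\mathbf z$ for $W'$. Then $\delta$ is also certified at $\mathbf z$ for $W+a_{W'-W}(\mathbf z)$. This function lies in $W+E_J$, within $C_0\|W'-W\|$ of $W$. Dividing $\eta$ by $C_0$ therefore gives the full property.

The pairs $(W,c)$ with this property form an open set. We have shown that it has full Lebesgue measure in $(W_0+E_J)\times\mathbb R$ for every $W_0$. Conditioning on the component of $\mathbb G$ orthogonal to $E_J$ proves (a).

(b) Repeat the argument with $u$ as a free variable, using (F5b) in place of (F5a). ∎

**Lemma B.4 (Stability of the Maximizers).** *Assume (D3a) or (D3b).*

*(a) For any target and almost every $(W,c)$, the statement*

$$
\Upsilon(\varepsilon,W')\cap K_{u(\varepsilon,c)}\ne\emptyset
$$

*has the same truth value for all small $\varepsilon>0$ and all $W'$ in a fixed neighborhood of $W$.*

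*(b) For almost every $W$ with $R(W)=\infty$, we have $s_{W'}(\varepsilon)=0$ for all small $\varepsilon>0$ and all $W'$ in a fixed neighborhood of $W$.*

*Proof.* Under (D3b), the space $E$ is finite-dimensional and both statements are subanalytic in all their variables. Apply (F5a) to their indicator functions.

Under (D3a), take $\eta$ from Lemma B.3(a), and fix a small $\varepsilon$ and $u=u(\varepsilon,c)$. If $K_u$ is empty, the statement in (a) is false for every $W'$. Otherwise, it says that

$$
\delta(W')\triangleq v(\varepsilon,W';\Upsilon)-v(\varepsilon,W';K_u)
$$

vanishes. By (2), $\delta$ is continuous on the ball $\|W'-W\|\le\eta$. By Lemmas B.2 and B.3, its nonzero values on the ball are bounded away from zero. Since the ball is connected, $\delta$ vanishes everywhere or nowhere on it. The truth value thus agrees with that at $W$, which by (F1) is constant for small $\varepsilon$. This proves (a).

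For (b), the set $\Upsilon(\varepsilon,W)$ misses $\{L\ge u\}$ for every $u>0$ when $\varepsilon$ is small. The same argument, with Lemma B.3(b), shows that $\Upsilon(\varepsilon,W')$ misses this set for all sufficiently small $u>0$. Hence $s_{W'}(\varepsilon)=0$. ∎

**Lemma B.5 (Finitely Many Exponents).** *There is a finite set that contains $R(\mathbb G)$ almost surely.*

*Proof.* Under (D3b), this is (F3). Assume (D3a), and take $K_u=\{L\ge u\}$.

*Step 1: A family that does not depend on $W$.* For an open ball $Q$ in $E_J\times\mathbb R^{k\ell}$, define

$$
\mathcal C_Q(\varepsilon)\triangleq\big\{(u,\delta):\ 0\ne\delta\in\mathcal D(\varepsilon,u,\phi)\text{ is certified at }\mathbf z\text{ for some }(\phi,\mathbf z)\in Q\big\}.
$$

Let $S_Q(\varepsilon)$ be the set of $u$ such that $(u,0)$ lies in the closure of $\mathcal C_Q(\varepsilon)$. These subsets of $\mathbb R$ form a single subanalytic family, indexed by $\varepsilon$ and the center and radius of $Q$. By (F1), their boundary points are among the values of finitely many subanalytic functions of $(Q,\varepsilon)$. Let $\mathcal R$ be the finite set of exponents that (F3) provides for these functions.

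Fix $W$ such that, for every rational $\kappa\ge0$, the property in Lemma B.3(a) holds for $u(\varepsilon,c)=c\varepsilon^\kappa$ and almost every $c$. Almost every $W$ is of this kind. Suppose $0<R\triangleq R(W)<\infty$, and choose such a $c>0$ for $\kappa=R$, with its constant $\eta$. It suffices to show that $R\in\mathcal R$.

*Step 2: A ball $Q$ for which $S_Q(\varepsilon)$ contains $s_W(\varepsilon)$ along a sequence.* The local maximum values of $L$ form a countable set, since each is the maximum of $L$ on the intersection of $\Upsilon$ with a rational ball. This set is subanalytic, and hence finite. Because $0<s_W(\varepsilon)\to0$, the number $s_W(\varepsilon)$ is not a local maximum value when $\varepsilon$ is small.

For such an $\varepsilon$, choose $\mu\in\Upsilon(\varepsilon,W)$ with $L(\mu)=s_W(\varepsilon)$. There are policies arbitrarily close to $\mu$ with larger $L$. It follows that

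$$
v(\varepsilon,W;\Upsilon)-v(\varepsilon,W;K_u)\longrightarrow0\qquad\text{as }u\downarrow s_W(\varepsilon).
$$

These differences are positive by the definition of $s_W(\varepsilon)$. By Lemma B.2, they are certified at points of the compact set $Z^\ell$. Let $\mathbf z(\varepsilon)$ be a limit point of those points as $u\downarrow s_W(\varepsilon)$. Choose $\varepsilon^{(i)}\downarrow0$ such that $\mathbf z(\varepsilon^{(i)})$ converges to some $\mathbf z_0$.

Let $Q$ be centered at $(a_W(\mathbf z_0),\mathbf z_0)$. By continuity of $a_W$, we can take it so small that $\|\phi-a_W(\mathbf z)\|\le\eta$ whenever $(\phi,\mathbf z)\in Q$ and $\mathbf z\in Z^\ell$. Any difference certified at $\mathbf z$ for $W$ is also certified there for $a_W(\mathbf z)$, and $(a_W(\mathbf z),\mathbf z)\in Q$ for $\mathbf z$ near $\mathbf z_0$. Hence $s_W(\varepsilon^{(i)})\in S_Q(\varepsilon^{(i)})$ for all large $i$.

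*Step 3: A boundary point of order $\varepsilon^R$.* Conversely, let $(\phi,\mathbf z)\in Q$. Any difference certified at $\mathbf z$ for $\phi$ is also certified there for $W+\phi-a_W(\mathbf z)$, which is within $\eta$ of $W$. Lemma B.3(a) therefore gives $c\varepsilon^R\notin S_Q(\varepsilon)$ for every $\varepsilon<\eta$.

For $\varepsilon=\varepsilon^{(i)}$ and large $i$, the set $S_Q(\varepsilon)$ thus has a boundary point between $s_W(\varepsilon)$ and $c\varepsilon^R$. Both numbers are positive and of exact order $\varepsilon^R$. One of the finitely many boundary functions from Step 1 consequently has exact order $\varepsilon^R$ along a subsequence. Its exponent must be $R$, so $R\in\mathcal R$. ∎
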